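# A Short Proof of the Convergence of Primal-Dual Interior-Point Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia, Zhang and Ye proved that the strictly feasible iterates of the primal-dual interior-point method for linear programming converge under four conditions: the duality gap tends to zero, the iterates stay in a wide neighborhood of the central path, the centering parameters tend to zero R-linearly, and the step fractions are bounded away from zero. We give a short proof of all parts of their theorem, in which the last condition is not needed. A classical sign argument, applied once to a fixed matrix, bounds each step by a multiple of the decrease in the gap plus a centering term. Convergence then follows by telescoping. The proof uses neither strict complementarity, nor the optimal partition, nor Hoffman's error bound.

**Keywords:** Linear programming, Primal-dual interior-point methods, Convergence of iterates, Sign patterns.

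**Abbreviated Title:** Convergence of Primal-Dual Iterates

## 1 Introduction

Our setting is the linear program

$$\min\ c^Tx \quad \text{s.t.}\quad Ax=b,\quad x\ge 0, \tag{1.1}$$

with $A\in\mathbf R^{m\times n}$ of rank $m<n$. Choose a matrix $B$ whose rows are a basis of $\operatorname{null}(A)$. Then

$$\operatorname{null}(A)=\operatorname{range}(B^T),\qquad \operatorname{null}(B)=\operatorname{range}(A^T), \tag{1.2}$$

and these two subspaces are orthogonal. Write $y$ for the dual slack vector and $z=(x,y)\in\mathbf R^{2n}$. The primal-dual feasible set and solution set are

$$\mathcal F=\{z\ge 0: Ax=b,\ By=Bc\},\qquad \mathcal S=\{z\in\mathcal F: x^Ty=0\}.$$

We assume throughout that $\mathcal F$ contains a positive vector. We put $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$, and use the Euclidean norm. The following scheme goes back to Kojima, Mizuno and Yoshise [6].

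**Algorithm 1.** *Start from a positive $z^0\in\mathcal F$. For $k=0,1,2,\dots$:*

1. *Put $g_k=(x^k)^Ty^k$, pick $\sigma_k\in[0,1)$, and let $\mu_k=\sigma_kg_k/n$.*
2. *Compute $\Delta z^k=(\Delta x^k,\Delta y^k)$ from the Newton equations*
$$A\Delta x^k=0,\qquad B\Delta y^k=0,\qquad Y^k\Delta x^k+X^k\Delta y^k=\mu_ke-X^ky^k. \tag{1.3}$$
3. *Pick $\tau_k\in(0,1)$ and let $\alpha_k=\min(1,\tau_k\hat\alpha_k)$, where $\hat\alpha_k=\sup\{\alpha: z^k+\alpha\Delta z^k\ge0\}$.*
4. *Set $z^{k+1}=z^k+\alpha_k\Delta z^k$.*

Every iterate is positive and feasible, and $0<\alpha_k\le1$. Summing the components of the last equation in (1.3) and using $(\Delta x^k)^T\Delta y^k=0$ gives

$$g_k-g_{k+1}=\alpha_k(1-\sigma_k)g_k>0. \tag{1.4}$$

When $\mathcal S$ has more than one point, it is not evident that $\{z^k\}$ converges. Tapia, Zhang and Ye [13, Theorem 4.1] gave conditions under which it does. Their central estimate is $\|\Delta z^k\|=O(g_k+\sigma_k)$, which they derive from a bounded deterioration inequality and Hoffman's lemma [5]. That inequality rests on projection formulas for the direction, on the strict complementarity of limit points (Güler and Ye [4]), and on the structure of $\mathcal S$ (El-Bakry, Tapia and Zhang [3]). A lower bound on $\alpha_k$ is then used to make the gaps summable.

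The shortest earlier route to this estimate that we know is that of Ye, Güler, Tapia and Zhang [18]; see also Wright [17, Chapter 7]. It divides the variables according to a strictly complementary solution and establishes the size of the iterates in each group. It then bounds one group of components of the direction by a scaled norm estimate, and the other through weighted least-squares problems. Later work on the convergence of iterates includes Bonnans and Gonzaga [1] for monotone complementarity problems, Bonnans and Potra [2] for infeasible methods, and Potra [10] for Q-superlinear rates.

Our proof does not divide the variables. We append the duality gap to the constraint matrix as one more row. After an explicit centering term is subtracted, the whole primal-dual direction is a diagonal rescaling of a vector in the row space of the enlarged matrix. One application of a lemma of a few lines then bounds the step.

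That lemma is a form of the bound on scaled projections due to Dikin (see [16]), Stewart [12] and Todd [14]. We prove it by the sign and compactness reasoning of Stewart [12] and O'Leary [8]. The idea of bounding a step by the decrease in the objective comes from the analysis of the primal affine-scaling method by Tseng and Luo [15]. Treating the objective as an extra constraint for this purpose also occurs in that literature; see Monteiro, Tsuchiya and Wang [7]. Our contribution is the observation that identity (3.4) below lets these ideas handle the centered primal-dual step in one piece, which gives the entire theorem of [13].

Section 2 proves two known facts about the iterates. Section 3 contains the step bound, and Section 4 deduces the theorem. Section 5 compares the argument with the earlier ones.

## 2 Preliminaries

For any two points $(x,y)$ and $(x',y')$ of $\mathcal F$, orthogonality gives $(x-x')^T(y-y')=0$, that is,

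$$(y')^Tx+(x')^Ty=x^Ty+(x')^Ty'. \tag{2.1}$$

With $(x',y')=z^0$, this shows that the gap is an affine function on $\mathcal F$, so $\mathcal S$ is convex. We use the usual description of the relative interior of a convex set [11, Theorem 6.4]: a point $z^*\in\mathcal S$ lies in $\operatorname{ri}\mathcal S$ if and only if

$$\text{for each } s\in\mathcal S \text{ there is } \epsilon>0 \text{ with } z^*+\epsilon(z^*-s)\in\mathcal S. \tag{2.2}$$

The two basic assumptions of [13] are:

**A1** $g_k\to0$.

**A2** There is $\gamma\in(0,1)$ such that $x_i^ky_i^k\ge\gamma g_k/n$ for all $i$ and $k$.

Part (i) of the next proposition is standard and is proved as in [13]. The inequality behind part (ii) is due to Güler and Ye [4].

**Proposition 2.1** *The iterates of Algorithm 1 have the following properties.*

(i) *They are bounded.*

(ii) *Under A1 and A2, all their limit points lie in $\operatorname{ri}\mathcal S$.*

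**Proof:** (i) By (2.1) and (1.4), $(y^0)^Tx^k+(x^0)^Ty^k=g_k+g_0\le2g_0$. Since $z^0$ and $z^k$ are positive, this bounds $z^k$.

(ii) A limit point $z^*$ lies in $\mathcal S$ by A1. Take any $s=(x',y')\in\mathcal S$ and put $\epsilon=\gamma/n$. By (2.1) and A2,

$$\max(x_i'y_i^k,\ y_i'x_i^k)\le g_k\le x_i^ky_i^k/\epsilon .$$

Thus $z^k\ge\epsilon s$, and so $z^*\ge\epsilon s$. The point $z^*+\epsilon(z^*-s)$ therefore lies between $0$ and $(1+\epsilon)z^*$, which makes it nonnegative with zero gap. It also satisfies the linear equations of $\mathcal F$. Hence (2.2) holds. □

## 3 A Telescoping Step Bound

**Lemma 3.1** *For every nonzero real matrix $M$ there is $\kappa>0$ such that*

$$\|Dv\|\le\kappa\|MDv\|$$

*for all $v\in\operatorname{range}(M^T)$ and all nonnegative diagonal matrices $D$.*

**Proof:** For fixed $v$, the vectors $Dv$ form a closed cone that depends only on the signs $(+,0,-)$ of the components of $v$. There are finitely many sign patterns, so the union $K$ of these cones over $v\in\operatorname{range}(M^T)$ is a closed cone. If $MDv=0$, then $v^TDv=0$, and hence $Dv=0$. Thus $\|Mp\|>0$ on the compact set $\{p\in K:\|p\|=1\}$. Take $1/\kappa$ to be its minimum there. □

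**Theorem 3.1** *If the iterates of Algorithm 1 satisfy A2, then there are constants $\kappa,\beta>0$ such that for all $k$*

$$\|z^{k+1}-z^k\|\le\kappa\,(g_k-g_{k+1})+\beta\,\alpha_k\sigma_k. \tag{3.1}$$

**Proof:** Let $\kappa$ be the constant of Lemma 3.1 for the fixed matrix

$$M=\begin{bmatrix}A&0\\0&B\\(y^0)^T&(x^0)^T\end{bmatrix}. \tag{3.2}$$

By (2.1), $Mz^k=(b,\,Bc,\,g_k+g_0)$. Therefore

$$\alpha_k\|M\Delta z^k\|=g_k-g_{k+1}. \tag{3.3}$$

Fix $k$ and omit it where convenient. Solving the last equation of (1.3) once for $\Delta x$ and once for $\Delta y$ gives

$$\Delta z=\underbrace{\mu\begin{pmatrix}Y^{-1}e\\X^{-1}e\end{pmatrix}}_{r}-\underbrace{\begin{bmatrix}Y^{-1}X&0\\0&X^{-1}Y\end{bmatrix}}_{D}\ \underbrace{\begin{pmatrix}y+\Delta y\\x+\Delta x\end{pmatrix}}_{v}. \tag{3.4}$$

By (1.2), $y+\Delta y-y^0\in\operatorname{range}(A^T)$ and $x+\Delta x-x^0\in\operatorname{range}(B^T)$. Hence $v\in\operatorname{range}(M^T)$, and Lemma 3.1 applies to $Dv=r-\Delta z$:

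$$\|\Delta z\|\le\|r\|+\kappa\|M(r-\Delta z)\|\le\kappa\|M\Delta z\|+(1+\kappa\|M\|)\|r\|. \tag{3.5}$$

By A2, $\mu\le(\sigma/\gamma)x_iy_i$ for every $i$, so $0\le r\le(\sigma/\gamma)z$. Multiplying (3.5) by $\alpha_k$ and using (3.3) gives (3.1) with

$$\beta=\gamma^{-1}(1+\kappa\|M\|)\sup_j\|z^j\|,$$

which is finite by Proposition 2.1(i). □

## 4 Convergence Results

For $z^*\in\operatorname{ri}\mathcal S$, let $I_0=\{i:z_i^*=0\}$. If $i\in I_0$ and $s\in\mathcal S$, then (2.2) gives $-\epsilon s_i\ge0$, so $s_i=0$. Thus $I_0$ indexes exactly the coordinates that vanish on all of $\mathcal S$, whichever $z^*$ is chosen. By a continuum we mean a compact connected set with more than one point.

The remaining assumptions of [13] are:

**A3** $\sigma_k\to0$.

**A4** $\sigma_k\to0$ at least R-linearly.

**A5** $\sigma_k=O(g_k)$.

**A6** $\inf_k\tau_k>0$.

The following theorem contains Theorem 4.1 of [13], part for part. That paper also assumes A6 in (iii) and (iv).

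**Theorem 4.1** *The iterates of Algorithm 1 satisfy the following.*

(i) *If A1 and A2 hold, then $z_i^k\to0$ for all $i\in I_0$.*

(ii) *If A1, A2 and A3 hold, then either $\{z^k\}$ converges to a point of $\operatorname{ri}\mathcal S$, or its set of limit points is a continuum.*

(iii) *If A1, A2 and A4 hold, then $\{z^k\}$ converges to a point of $\operatorname{ri}\mathcal S$. Here A4 may be replaced by $\sum_k\alpha_k\sigma_k<\infty$.*

(iv) *If A1, A2 and A5 hold, then $\{z^k\}$ converges to a point $z^*\in\operatorname{ri}\mathcal S$, and there is a constant $C$ with*

$$\|z^k-z^*\|\le Cg_k\quad\text{for all }k. \tag{4.1}$$

*In particular, every Q-rate or R-rate of convergence of $g_k$ to zero is an R-rate of convergence of $z^k$ to $z^*$.*

**Proof:** By Proposition 2.1, in all four parts the sequence is bounded, and its set $\mathcal L$ of limit points is a nonempty compact subset of $\operatorname{ri}\mathcal S$.

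(i) For $i\in I_0$, the bounded sequence $\{z_i^k\}$ has no limit point other than zero.

(ii) By (3.1), $\|z^{k+1}-z^k\|\to0$. The rest is Ostrowski's argument [9]. Suppose $\mathcal L$ is the union of disjoint nonempty closed sets $\mathcal L_1$ and $\mathcal L_2$, and let $3\delta>0$ be the distance between them. The numbers $d_k=\operatorname{dist}(z^k,\mathcal L_1)$ are infinitely often below $\delta$ and infinitely often above $2\delta$. Since $d_{k+1}-d_k\to0$, they lie in $[\delta,2\delta]$ infinitely often. This yields a limit point in neither $\mathcal L_1$ nor $\mathcal L_2$, a contradiction. So $\mathcal L$ is connected. It is either a continuum or a single point, and in the latter case the sequence converges.

(iii) A4 implies $\sum_k\alpha_k\sigma_k<\infty$, because $\alpha_k\le1$. Summing (3.1) gives

$$\sum_{k\ge0}\|z^{k+1}-z^k\|\le\kappa g_0+\beta\sum_{k\ge0}\alpha_k\sigma_k<\infty,$$

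so $\{z^k\}$ converges.

(iv) By A1 and A5, $\sigma_k\to0$. Since every $\sigma_k<1$ and every $g_k>0$, A5 then gives a constant $\rho$ with $\sigma_k\le\rho(1-\sigma_k)g_k$ for all $k$. By (1.4), $\alpha_k\sigma_k\le\rho(g_k-g_{k+1})$. With $C=\kappa+\beta\rho$, inequality (3.1) yields

$$\sum_{j\ge k}\|z^{j+1}-z^j\|\le C\sum_{j\ge k}(g_j-g_{j+1})=Cg_k .$$

This proves convergence and (4.1). The last assertion follows because an R-rate requires only that the errors be dominated by a constant multiple of a sequence with the corresponding Q-rate. □

The bound (4.1) has the right order. Indeed, (2.1) gives

$$g_k=(y^0)^T(x^k-x^*)+(x^0)^T(y^k-y^*)\le\|z^0\|\,\|z^k-z^*\|.$$

Under the hypotheses of (iv), Q-superlinear or Q-quadratic convergence of the gap therefore passes to the iterates in the Q sense as well. For earlier results of this kind, see Potra [10].

## 5 Concluding Remarks

The proof rests on the identities (2.1) and (3.4) and on Lemma 3.1, all proved above. It is shorter than the earlier arguments for three reasons.

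First, the arguments of [13, 17, 18] must identify the variables that stay away from zero and treat them separately. The last row of $M$ makes this unnecessary. We need no strictly complementary solution, no optimal partition and no bound on the distance to $\mathcal S$. In [17, 18], a linear-algebra bound plays the role of Lemma 3.1 only after the partition and the estimates for the small components are in place. Here the lemma applies directly to the Newton equations.

Second, the centering term $r$ in (3.4) is explicit, and A2 bounds it componentwise. No projection or inverse of the Newton matrix has to be estimated.

Third, (3.1) involves the decrease in the gap, which is always summable. We therefore need neither a lower bound on the step lengths nor linear convergence of the gap. This is why A6 drops out.

The slightly weaker hypotheses in Theorem 4.1 are a by-product of the proof. In view of the convergence theory in [1, 2, 10], we claim no priority for them.
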